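# The Second-Worst Machine Matters in Energy Efficient Online Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study online scheduling for weighted flow time plus energy on unrelated speed-scalable machines, each with its own power function. Volumes and weights depend on the machine, and jobs are assigned when they are released. The known upper bound, due to Devanur and Huang, depends only on the worst power function. We show that the optimal ratio depends on the worst two. For power functions $s^{\alpha_i}$ with largest exponent $\alpha\ge2$ and second largest $\beta\ge 1$, the optimal competitive ratio for fractional flow time plus energy is $\Theta\big((\alpha/\log\alpha)^{\beta/(\beta+1)}\big)$, with or without randomization.

For arbitrary convex power functions we define a parameter $R^*$ and give an $O(R^*)$-competitive algorithm for this objective. A matching lower bound holds after one power function is multiplied by a suitable constant. For integral flow time our upper bound is $O(R^*\log R^*)$. When all machines share a power function, neither the multiplication nor the logarithm is needed. On a single machine with power $s^\alpha$, the same method improves the ratio for integral weighted flow time plus energy from $O(\alpha/\log\alpha)$ to $O(\log\alpha)$.

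## 1 Introduction

A speed-scalable machine draws power $f(s)$ when it runs at speed $s$, where $f$ is convex. A scheduler for such machines trades energy against *flow time*, the time that jobs spend in the system, and a standard goal is to minimize energy plus weighted flow time. Flow time is *integral* if a job counts in full until it finishes, and *fractional* if only its unfinished part counts. On *unrelated* machines, the volume and weight of a job depend on where it runs.

Devanur and Huang [13] showed that on unrelated machines with $f(s)=s^\alpha$ the optimal competitive ratio is $\Theta(\alpha/\log\alpha)$. For general $f$ they obtained $O(\Gamma_f/\log\Gamma_f)$, where $\Gamma_f=\sup_s sf'(s)/f(s)$. Their algorithms and their lower bound have each job assigned at its release, and we adopt this *immediate dispatch* model throughout.

Their footnote 3 observes that the machines may have different power functions, in which case the guarantee is that of the worst function. We ask whether this is the best one can do. Their lower bound uses two equally steep machines, while one machine alone admits a constant ratio for fractional flow time however steep it is [7]. What is the ratio when one steep machine sits among milder ones?

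Let $Q_i(P)$ be the highest speed of machine $i$ at power $P$, and define

$$\gamma_i(R)=\sup_{P>0}\frac{Q_i(P)}{Q_i(RP)} .$$

This is the largest fraction of its speed that the machine can keep when its power is cut by a factor $R$. Given at least two machines, let $\gamma_{(1)}(R)\ge\gamma_{(2)}(R)$ be the two largest of these numbers. Call $R\ge2$ **admissible** if

$$\gamma_{(2)}(R)\le R\,\big(1-\gamma_{(1)}(R)\big).$$

Any number above an admissible one is admissible. Let $R^*$ be the infimum of the admissible numbers. It is unchanged when a power function is multiplied by a positive constant, which we call *repricing* the energy of that machine.

**Theorem 1.1.** *Consider two or more unrelated machines with convex power functions, and let $R\ge 2$.*

1. *If $R$ is admissible, there are deterministic immediate dispatch algorithms with ratio $O(R)$ for fractional, and $O(R\log R)$ for integral, weighted flow time plus energy.*
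2. *If $R$ is not admissible, then after repricing one machine, every randomized immediate dispatch algorithm has ratio $\Omega(R)$ for both objectives.*

All hidden constants are absolute. The next two corollaries concern the same setting and need no repricing.

**Corollary 1.1.** *Let $f_i(s)=s^{\alpha_i}$ with $\alpha_i\ge1$. Let $\alpha\ge2$ and $\beta$ be the largest and second largest exponents. The optimal ratio for fractional flow time plus energy is*
$$\Theta\Big((\alpha/\log\alpha)^{\beta/(\beta+1)}\Big).$$
*For integral flow time the same lower bound holds, and it is tight within a factor $O(\log\alpha)$.*

For example, one machine of exponent $\alpha$ among any number of quadratic machines gives fractional ratio $\Theta((\alpha/\log\alpha)^{2/3})$. The worst machine alone predicts the fractional ratio only when $\beta=\Omega(\log\alpha)$.

**Corollary 1.2.** *Let all machines have the same finite, strictly increasing, convex power function $f$. For both objectives the optimal ratio is $\Theta(R^*)$, and*
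$$R^*=\inf\{R\ge2:\ f((1+1/R)s)\le Rf(s)\text{ for all }s>0\}.$$
*If $\Gamma_f\ge2$, then $\sqrt{\Gamma_f}\le R^*\le O(\Gamma_f/\log\Gamma_f)$, and both ends are attained up to constants.*

The lower bound of [13] assumes that $sf'(s)/f(s)$ stays large on an interval. Corollary 1.2 shows that some such assumption is necessary, and gives the ratio without it.

Our method also gives ratio $2\log_2\Gamma_f+66$ for integral flow time on a single machine, and it extends to resource augmentation. Table 1 lists the results. We have not optimized constants, and for $\alpha=2,3$ the bounds of [13] are better.

**Table 1:** Competitive ratios for weighted flow time plus energy. The first three rows assume immediate dispatch.

| Setting | Best known | This paper |
|---|---|---|
| Unrelated, $s^{\alpha_i}$, fractional | $O(\alpha/\log\alpha)$ [13] | $\Theta((\alpha/\log\alpha)^{\beta/(\beta+1)})$ |
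| Unrelated, $s^{\alpha_i}$, integral | $O(\alpha/\log\alpha)$ [13] | as above, within $O(\log\alpha)$ |
| Unrelated, common $f$, either objective | $O(\Gamma_f/\log\Gamma_f)$ [13] | $\Theta(R^*)$ |
| One machine, $s^\alpha$, integral | $O(\alpha/\log\alpha)$ [7, 9, 13] | $O(\log\alpha)$ (Thm. 3.2) |
| One machine, speed $1+\epsilon$, integral | $O(1/\epsilon)$ [10, 13] | $O(\log(2/\epsilon))$ (Thm. 4.2) |
| One fixed-speed machine, speed $1+\epsilon$, paid rejection at release, fractional | $O(1/\epsilon)$, from [13] | $\Theta(1/\sqrt\epsilon)$ (Cor. 4.1) |

**Techniques and proof overview.** As in [2, 13], each machine quotes a price for a new job, its marginal cost. Our algorithm takes the cheapest quote, except that it may first multiply the quote of the worst machine by $R$.

The dual constraints of [13] bound what this surcharge costs on the other machines. On the worst machine they are too weak, because they lose a factor $1/(1-\gamma_{(1)})$ on every job. Our main tool, Lemma 2.5, confines that loss to the jobs which the algorithm puts on the machine and the optimum does not. The surcharge makes the total price of those jobs small.

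To treat both objectives together, we describe a machine by the volume it holds above each height. The properties we require of this description come from the analyses of Bansal and Dhamdhere [8] and Azar and Touitou [4] for one fixed-speed machine. We turn them into a potential that measures how far the algorithm lags behind the optimum, in the spirit of [7, 11, 14].

The lower bound builds on the trap of [13], in which a stream of small jobs arrives behind a badly placed job. We spring the trap rarely and at random. The optimum diverts only the trapped jobs to the second machine. An online algorithm that wants to avoid the trap must divert many more, and so overloads that machine.

**Related work.** Albers and Fujiwara [1] introduced flow time plus energy and the rule of setting power equal to remaining weight. Single-machine bounds appear in [3, 7, 9]. Gupta, Krishnaswamy and Pruhs [14] treated different power functions under speed augmentation. Greedy assignment on unrelated machines was analyzed in [2, 11, 13], and Nguyen [17] obtained $O(\alpha/\log\alpha)$ independently of [13]. We know of no earlier bound for this problem that depends on the second-worst machine.

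On one fixed-speed machine, highest density first (HDF) is $(1+1/\epsilon)$-competitive at speed $1+\epsilon$ [10]. Without extra speed, no deterministic algorithm has a constant ratio [6]. Rejection penalties were studied in [5, 12], where a job may also be rejected after its release.

**Recent related work.** Lindermayr [16] extends the impossibility result of [6] to randomized algorithms. Li, Li and Nagarajan [15] study online network design with different exponents, and also use a greedy rule with resource-dependent multipliers. Their competitive ratios are stated in terms of the largest exponent.

## 2 Weighted fractional flow time plus energy

**Input:** Machine $i$ has a convex power function $f_i$ with $f_i(0)=0$, possibly with a maximum speed. We work with $Q_i(P)=\max\{s:f_i(s)\le P\}$, which is concave and non-decreasing. We assume it is finite and positive for $P>0$. There are finitely many jobs. Job $j$ is revealed at time $r_j$, with volume $v_{ij}>0$ and weight $w_{ij}>0$ on machine $i$. An infinite volume forbids the assignment. The *density* of a job is its weight divided by its volume.

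**Output:** Each job is assigned permanently at its release. A machine may preempt jobs and may divide its speed among them.

**Objective:** Let $x_j(t)$ be the unfinished fraction of job $j$. The *remaining weight* of machine $i$ is $\sum_j w_{ij}x_j(t)$ in the fractional case and $\sum_j w_{ij}\lceil x_j(t)\rceil$ in the integral case, summed over its released jobs. The cost is the integral over time of remaining weight plus power, summed over the machines.

To prepare for Section 4, we let the online machine run at speed $q_i(P)=(1+\epsilon_i)Q_i(P)$ with $\epsilon_i\in[0,1]$, and set
$$\gamma_i(R)=\sup_{P>0}Q_i(P)/q_i(RP).$$
Concavity gives $\gamma_i(R)\ge1/((1+\epsilon_i)R)$. Sections 2.1–2.4 and 5 hold for all such $\epsilon_i$.

### 2.1 Profiles on a single machine

Fix a machine and drop its index. Let $g(h)=h/q(h)$, with $g(0)=0$. By concavity of $q$, the function $g$ is non-decreasing. By monotonicity of $q$,
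$$g(h+w)\le g(h)+g(w),\qquad g(h+w)-g(h)\le w/q(h)\quad(h>0).$$

**Lemma 2.1.** *Let $R\ge2$, $\gamma=\gamma(R)$ and $h,P\ge0$.*

*(a) $Q(P)g(h)\le\max(h,P)$ and $Q(P)g(h)\le\gamma\max(h,RP)$.*

*(b) Suppose $\gamma<1$. Put $d(h)=q(h)-Q(h/R)$ and $\varphi(h)=h/d(h)$, with $\varphi(0)=0$. Then $\varphi$ is non-decreasing, $\varphi\le g/(1-\gamma)$, and*
$$\varphi(h)\big(Q(P)-q(h)\big)\le RP-h .$$

*Proof.* (a) For $x=\max(h,P)$ we have $Q(P)\le q(x)$ and $g(h)\le g(x)$. For $x=\max(h,RP)$ we have $Q(P)\le\gamma q(x)$ and $g(h)\le g(x)$.

(b) Let $h>0$. Then $d(h)\ge(1-\gamma)q(h)$. Also
$$\frac{d(h)}h=\epsilon\,\frac{Q(h)}h+\frac{Q(h)-Q(h/R)}h ,$$
and both terms are non-increasing by concavity. It remains to prove the last inequality. Its left side is at most $-h$ when $P\le h/R$, and at most $0$ when $h/R\le P\le h$. When $P>h$, comparison with the chord over $[h/R,h]$ gives $Q(P)-Q(h)\le2(P-h)d(h)/h$. The left side is then at most $2(P-h)\le RP-h$. ∎

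Let $\mathcal Y=[0,1]$ for the fractional objective and $\mathcal Y=\{0,1\}$ for the integral one. A **profile scheduler** represents its unfinished volume by a measure $\nu$ with bounded support on the *heights* $(0,\infty)$. Write $U(h)=\nu(h,\infty)$, and call $\sigma=\inf\{h\ge0:U(h)=0\}$ the *level*. We require three properties.

- **(P1)** Between arrivals, volume is removed from the top of $\nu$ at rate $q(\sigma)$.
- **(P2)** Inserting a job of volume $v$ and weight $w$ adds to $\nu$ a non-negative measure $\mu$ of mass $v$.
- **(P3)** The resulting function $U^+$ satisfies $U^+(h+yw)\le U(h)+(1-y)v$ for all $h\ge0$ and $y\in\mathcal Y$.

The **price** of job $j$ is $\Delta_j=\int g\,d\mu_j$, where $\mu_j$ is the measure that inserting $j$ would add. It is defined whether or not $j$ is assigned to this machine.

Let $A$ be the set of jobs that are assigned to it. Volume at height $h$ is removed while $\sigma=h$, so each unit of it contributes $g(h)$ to $\int\sigma\,dt$. Hence

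$$F:=\int_0^\infty\sigma(t)\,dt=\sum_{j\in A}\Delta_j. \tag{2.1}$$

**Lemma 2.2.** *HDF, with power equal to the fractional remaining weight, is a profile scheduler for $\mathcal Y=[0,1]$. Its level is the fractional remaining weight.*

*Proof.* Stack the jobs with the densest on top, placing earlier jobs higher in case of ties. Give each job an interval whose length is its fractional remaining weight, and spread its remaining volume uniformly there. This gives (P1).

The measure $\nu$ has a non-increasing density $\kappa$. Put $\kappa=\infty$ on negative arguments. An insertion replaces $\kappa(h)$ by $\max\{\kappa(h),\min(v/w,\kappa(h-w))\}$, which gives (P2).

Finally, $\nu(0,h]$ is the largest volume of a fractional selection of jobs with weight at most $h$. Adding a $y$ fraction of the new job to such a selection gives $\nu^+(0,h+yw]\ge\nu(0,h]+yv$. This is (P3). ∎

### 2.2 Bounding the prices

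The next lemma is the dual constraint of [13], adapted to profiles.

**Lemma 2.3.** *For every job $j$ and every $t\ge r_j$,*
$$\Delta_j\le v_j\,g(\sigma(t))+v_j\,g(w_j)+w_j(t-r_j).$$

*Proof.* Let $\nu$ be the profile just before $j$ arrives, and let $h=\sigma(t)$. By (P3) with $y=1$, we have $\mu_j(z,\infty)\le\nu(z-w_j,z]$ for $z\ge w_j$. Therefore
$$\begin{aligned}
\Delta_j&\le v_jg(h+w_j)+\int_{h+w_j}^\infty\mu_j(z,\infty)\,dg(z)\\
&\le v_jg(h+w_j)+\int_{(h,\infty)}\big(g(x+w_j)-g(x)\big)\,\nu(dx)\\
&\le v_jg(h)+v_jg(w_j)+w_j\int_{(h,\infty)}\frac{\nu(dx)}{q(x)} .
\end{aligned}$$
The last integral is the time needed to remove the part of $\nu$ above $h$. Insertions only add volume, and nothing lies above $h$ at time $t$. So this time is at most $t-r_j$. ∎

Fix an offline schedule. On our machine let $O$ be its set of jobs, $P(t)$ its power and $W^*(t)$ its remaining weight. Put $E^*=\int P\,dt$ and $F^*=\int W^*dt$.

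**Lemma 2.4.** $\displaystyle\sum_{j\in O}\Delta_j\le\int Q(P(t))\,g(\sigma(t))\,dt+5(F^*+E^*)$.

*Proof.* Average Lemma 2.3 over the times at which the offline schedule processes $j$, in proportion to the volume processed, and sum over $j\in O$. The first terms give at most the stated integral. The last terms give the offline fractional flow time, which is at most $F^*$.

For the middle terms, note that $W^*\ge w_j/2$ while the first half of $j$ is processed. At those times the offline cost per unit of volume is at least
$$(W^*+P)/Q(P)\ge g(W^*+P)\ge g(w_j)/2 .$$
Hence $\sum_{j\in O}v_jg(w_j)\le4(F^*+E^*)$. ∎

### 2.3 Only wrongly accepted jobs are expensive

**Lemma 2.5.** *If $R\ge2$ and $\gamma=\gamma(R)<1$, then every profile scheduler satisfies*
$$F\le F^*+R\,E^*+\frac1{1-\gamma}\sum_{j\in A\setminus O}\Delta_j .$$

*Proof.* Let $x_j(t)$ refer to the offline schedule. For $h\ge0$ define
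$$D_t(h)=\sup_{y}\Big[U_t\Big(h+\sum_jy_jw_j\Big)-\sum_j\big(x_j(t)-y_j\big)_+v_j\Big].$$
The sums run over the released jobs of $A\cap O$, and each $y_j$ ranges over $\mathcal Y$.

Clearly $D_t(h)\le U_t(h)$. Taking $y_j$ to be the least element of $\mathcal Y$ that is at least $x_j(t)$ gives $D_t(h)\ge U_t(h+W^*(t))$. The function $D_t$ is non-increasing and right-continuous. So it is positive exactly on an interval $[0,H(t))$, possibly empty, where
$$\sigma(t)-W^*(t)\le H(t)\le\sigma(t).$$

Take $\varphi$ from Lemma 2.1, and let $d\varphi$ be the measure that gives $[0,h)$ mass $\varphi(h)$. Our potential is
$$\Phi(t)=\int_{[0,\infty)}D_t(h)\,d\varphi(h).$$
It is non-negative and starts at zero.

*Arrivals.* By (P3), a job of $A\cap O$ does not increase any $D_t(h)$. A job outside $A$ changes nothing. A job $j\in A\setminus O$ increases $D_t(h)$ by at most $\mu_j(h,\infty)$. It therefore increases $\Phi$ by at most $\int\varphi\,d\mu_j\le\Delta_j/(1-\gamma)$.

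*Running.* On an interval $[t,t']$ without arrivals, each bracket in the supremum changes by at most $\int_t^{t'}(Q(P)+q(\sigma))$. So $D_t(h)$ is absolutely continuous in $t$.

Suppose a bracket is positive at time $t'$. Then its $U$ term is positive throughout $[t,t']$, and by (P1) it decreases at rate $q(\sigma)$. The subtracted sum decreases at rate at most $Q(P)$. Thus $D_{t'}(h)>0$ implies
$$D_{t'}(h)-D_t(h)\le\int_t^{t'}\big(Q(P)-q(\sigma)\big).$$
On the set of times where $D_t(h)=0$, its derivative vanishes almost everywhere. Integrating over $h$ and using Lemma 2.1(b), we get for almost every $t$
$$\Phi'\le\varphi(H)\big(Q(P)-q(\sigma)\big)\le\varphi(H)\big(Q(P)-q(H)\big)\le RP-H\le RP+W^*-\sigma .$$
Integrating over time and adding the jumps proves the lemma. ∎

### 2.4 Surcharged greedy algorithm

Fix an admissible $R$ and write $\gamma_i=\gamma_i(R)$. Number the machines so that $\gamma_1\ge\gamma_2\ge\cdots$.

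> **Speed scaling:** On each machine, set the power equal to the fractional remaining weight.
>
> **Job selection:** Use HDF.
>
> **Job assignment:** Let $\lambda_1=R$ if $\gamma_1>1-\frac1{2R}$, and $\lambda_1=1$ otherwise. Let $\lambda_i=1$ for $i\ge2$. Assign job $j$ to a machine that minimizes $\lambda_i\Delta_{ij}$.

Figure 1: The surcharged greedy algorithm.

**Theorem 2.1.** *If $R$ is admissible, the surcharged greedy algorithm is $96R$-competitive for weighted fractional flow time plus energy.*

By Lemma 2.2 the algorithm costs at most $2\sum_iF_i$. So the theorem follows from the next lemma, which holds for either objective. Here OPT is the cost of the fixed offline schedule.

**Lemma 2.6.** *If every machine runs a profile scheduler, the assignment rule of Figure 1 gives $\sum_iF_i\le48R\cdot\mathrm{OPT}$.*

*Proof.* By (2.1) and the assignment rule,
$$\sum_i\lambda_iF_i\le\sum_i\lambda_i\sum_{j\in O_i}\Delta_{ij}. \tag{2.2}$$

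*Case 1: $\gamma_1\le1-\frac1{2R}$.* On every machine,
$$Q(P)g(h)\le\Big(1-\frac1{2R}\Big)h+2P.$$
This follows from the second bound of Lemma 2.1(a) when $h\ge RP$, and from the first when $h<RP$. Lemma 2.4 and (2.2) now give $\sum_iF_i\le(1-\frac1{2R})\sum_iF_i+7\,\mathrm{OPT}$. Hence $\sum_iF_i\le14R\cdot\mathrm{OPT}$.

*Case 2: $\gamma_1>1-\frac1{2R}$.* Admissibility gives $\gamma_2<\frac12$ and $\gamma_1<1$. Put
$$L=\sum_{i\ge2}F_i,\qquad X=\sum_{i\ge2}\sum_{j\in O_i}\Delta_{ij}.$$
Lemmas 2.4 and 2.1(a) give
$$\sum_{j\in O_1}\Delta_{1j}\le F_1+6\,\mathrm{OPT},\qquad X\le\gamma_2(L+R\cdot\mathrm{OPT})+5\,\mathrm{OPT}.$$
Substitute the first bound into (2.2). The terms $RF_1$ cancel, leaving $L\le6R\cdot\mathrm{OPT}+X$. Since $\gamma_2<\frac12$,
$$L\le(13R+10)\,\mathrm{OPT}\le18R\cdot\mathrm{OPT}.$$
Since $\gamma_2R\ge\frac12$, it follows that $X\le29\gamma_2R\cdot\mathrm{OPT}$.

A job $j\in A_1\cap O_i$ with $i\ge2$ satisfies $R\Delta_{1j}\le\Delta_{ij}$. Thus $\sum_{j\in A_1\setminus O_1}\Delta_{1j}\le X/R$. Lemma 2.5 and admissibility give
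$$F_1\le\Big(R+\frac{29\gamma_2}{1-\gamma_1}\Big)\mathrm{OPT}\le30R\cdot\mathrm{OPT}.$$
Adding the bound on $L$ finishes the proof. ∎

### 2.5 Evaluating $R^*$

Here all $\epsilon_i=0$. Corollaries 1.1 and 1.2 follow from Theorems 2.1, 3.1 and 5.1 and the following calculations.

**Monomials.** We have $\gamma_i(R)=R^{-1/\alpha_i}$. So $R\ge 2$ is admissible exactly when
$$\psi(R):=R^{1+1/\beta}(1-R^{-1/\alpha})\ge1.$$
Let $\Lambda=\alpha/\ln\alpha$ and $R_0=\Lambda^{\beta/(\beta+1)}\in[\sqrt\Lambda,\Lambda]$. Then $\ln R_0=\Theta(\ln\alpha)$, so $1-R_0^{-1/\alpha}=\Theta(1/\Lambda)$ and $\psi(R_0)=\Theta(1)$. As $\psi(R)/R$ is increasing, $R^*=\Theta(R_0)$.

**A common power function.** Admissibility reads $\gamma(R)\le R/(R+1)$. Equivalently, $f((1+1/R)s)\le Rf(s)$ for all $s$. By convexity this implies $sf'(s)/R\le Rf(s)$, where $f'$ is the right derivative. So $R^*\ge\sqrt{\Gamma_f}$.

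Integrating $f'(s)/f(s)\le\Gamma_f/s$ gives $\gamma(R)\le R^{-1/\Gamma_f}$. Hence $R^*$ is at most its value for the power function $s^{\Gamma_f}$, which is $\Theta(\Gamma_f/\log\Gamma_f)$.

For the other end, take $f(s)=\max\{s,\,1+\Gamma(s-1)\}$. It has $\Gamma_f=\Gamma$ and $f((1+1/R)s)\le(1+\Gamma/R)f(s)$. So $R=\sqrt\Gamma+1$ is admissible.

## 3 Weighted integral flow time plus energy

The two theorems of this section assume no speed augmentation.

**Theorem 3.1.** *If $R$ is admissible, there is a deterministic $O(R\log R)$-competitive immediate dispatch algorithm for weighted integral flow time plus energy. If also $\gamma_{(1)}(R)\le1-\frac1{2R}$, there is a $28R$-competitive one. This extra condition holds when all machines have the same power function.*

**Theorem 3.2.** *On a single machine with a finite, strictly increasing, convex power function $f$ and $\Gamma_f<\infty$, there is a deterministic $(2\log_2\Gamma_f+66)$-competitive algorithm for weighted integral flow time plus energy.*

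### 3.1 The case without a surcharge

We use the queue insertion algorithm of [13], except that each job's speed is fixed when it is inserted. A machine always processes the front job of its queue.

Suppose job $j$ is inserted with total weight $h$ behind it, and the jobs ahead of it need time $T$. Then $j$ will run at power $h+w_j$, and the planned flow time rises by $v_jg(h+w_j)+w_jT$. Use the position that minimizes this quantity, and let $\Delta_j$ be the minimum.

Let $\sigma(t)$ be the total weight in the queue. Then (2.1) holds, and the power never exceeds $\sigma$. The bound of Lemma 2.3 also holds. To see this, consider the position just behind those jobs of the current queue that finish by time $t$. It has $T\le t-r_j$ and $h\le\sigma(t)$.

Lemma 2.4 and Case 1 of Lemma 2.6 use no other property of the scheduler. The cost is therefore at most $28R\cdot\mathrm{OPT}$. With a common power function, admissibility gives $\gamma\le R/(R+1)\le1-\frac1{2R}$. This proves the last two assertions of Theorem 3.1.

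### 3.2 A virtual scheduler

In general we need Lemma 2.5, and hence a profile scheduler. Round all weights up to powers of two, which at most doubles the offline flow time. Fix a power of two $N$. The *virtual scheduler* keeps the following.

- For each weight $w$ there is a **column** of at most $2N$ jobs of that weight, with remaining volumes $p_1\ge p_2\ge\cdots$. Its $n$-th job is an atom of mass $p_n$ at height $nw$.
- There is one **pool**, which is an HDF stack as in Lemma 2.2.

A new job joins its column. If the column overflows, its shortest job is *evicted* to the pool. A job evicted with remaining volume $u_j$ receives a pool weight $w_j'\in(w_j/2,w_j]$ such that its pool density $\rho_j=w_j'/u_j$ is a power of two.

The profile is the sum of the column and pool measures. The scheduler processes the highest volume at speed $q(\sigma)$, preferring columns in case of ties. Without the pool and the cap, this selection rule is the Balanced SRPT rule of [8].

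**Lemma 3.1.** *The virtual scheduler is a profile scheduler for $\mathcal Y=\{0,1\}$.*

*Proof.* (P1) holds by construction. Pad each column with zeros to length $2N$. After an insertion, the column satisfies $p_n^+\ge p_n$ and $p_{n+1}^+\le p_n$.

The first inequality and Lemma 2.2 give (P2), and hence (P3) for $y=0$. The second gives $U^+(h+w)\le U(h)$ for that column. The pool satisfies the same bound by Lemma 2.2, because it receives weight at most $w$. The other columns satisfy it trivially. Summing gives (P3) for $y=1$. ∎

**Lemma 3.2.** *The evicted jobs satisfy $\sum_ju_j\,g(Nw_j)\le2F$.*

*Proof.* Fix a weight $w$. A *phase* begins when the level exceeds $Nw$ and ends as soon as it is again at most $Nw$. Every eviction of weight $w$ occurs in a phase.

Let $u$ be the largest volume of weight $w$ evicted in a given phase. Just after that eviction, the column has $\sum_n\min(p_n,u)=2Nu$. Insertions never decrease this sum, and it is at most $Nu$ when the phase ends. So at least $Nu$ volume of this column is processed in the phase.

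The jobs of weight $w$ evicted in the phase have pool density above $w/(2u)$. When the phase ends, the pool has weight at most $Nw$, so at most $2Nu$ of their volume remains. Their total evicted volume is therefore at most twice the volume of weight $w$ processed in the phase, from the column and pool together.

Each unit processed in the phase contributes at least $g(Nw)$ to $F$. Summing over phases and weights proves the lemma. ∎

### 3.3 The real schedule

A pool job keeps its full weight until it finishes, so the real machine must hurry partly processed jobs. Call a pool job *late* if the virtual pool has begun to process it and the real machine has not finished it. Let $G(t)$ be the total weight $\sum w_j$ of the late jobs.

> **Speed scaling:** Use power $2\max(\sigma,G)$.
>
> **Job selection:** Process column jobs exactly as the virtual scheduler does. Give all remaining speed to the unfinished pool job that is first in the pool's priority order.
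>
> **Job assignment:** Use the rule of Figure 1, with the prices of the virtual schedulers.

Figure 2: The algorithm for integral flow time.

**Lemma 3.3.** *Suppose the real machine has speed function $\hat q\ge q$, with $\hat q(2x)\ge(1+1/N)q(x)$ for all $x>0$. Then its integral flow time plus energy is at most $(\log_2N+31)F$.*

*Proof.* Every column has weight at most $\sigma$. The columns with $w\le\sigma/(2N)$ have total weight at most $2\sigma$, and at most $\log_2(2N)$ other columns are nonempty. Pool jobs that the virtual pool has not begun have total weight at most $2\sigma$. Adding the late jobs and the power, cost accrues at rate at most $(\log_2N+7)\sigma+3G$. It remains to show that $\int G\,dt\le8F$.

Let $M=\max(\sigma,G)$. The real pool has at least $e=\hat q(2M)-q(M)$ more speed than the virtual pool. Both $q(M)/N$ and $q(2M)-q(M)$ are at most $e$. So by concavity,
$$q(NM)\le q(M)+(N-1)\big(q(2M)-q(M)\big)\le2Ne .$$
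While $j$ is late we have $M\ge w_j$, and hence $e\ge q(Nw_j)/(2N)$.

Let $\tau_j=2Nu_j/q(Nw_j)$. The first $\tau_j$ units of time in which $j$ is late contribute at most $w_j\tau_j=2u_jg(Nw_j)$ to $\int G\,dt$. By Lemma 3.2 these contributions total at most $4F$.

Call $j$ *overdue* if it is still late after that. Let $V_j$ and $\hat V_j$ be the virtual and real remaining volumes of $j$ together with all pool jobs of higher priority. We always have $\hat V_j\le V_j$. While $j$ is late, $V_j-\hat V_j$ grows at rate at least $e$. So an overdue job has $V_j\ge u_j$, and
$$w_j\le2\rho_ju_j\le2\rho_jV_{\ge\rho_j},$$
where $V_{\ge\rho}$ is the virtual pool volume of density at least $\rho$.

Late jobs have distinct densities. Indeed, the virtual pool begins a job only after finishing the earlier jobs of the same density, and the real pool finishes those no later. The overdue jobs thus have total weight at most
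$$2\sum_{\rho\in2^{\mathbb Z}}\rho\,V_{\ge\rho}\le4\sigma.$$
They contribute at most another $4F$. ∎

*Proof of Theorem 3.1.* Admissibility and $\gamma_{(2)}\ge1/R$ give $1-\gamma_i\ge R^{-2}$ on every machine. Thus $Q_i(Rx)\ge(1+R^{-2})Q_i(x)$, and concavity gives $Q_i(2x)\ge(1+R^{-3})Q_i(x)$. So Lemma 3.3 applies with $\hat q=q=Q_i$ and $N\le2R^3$. Lemma 2.6 gives $\sum_iF_i\le96R\cdot\mathrm{OPT}$, including the factor for rounding. ∎

*Proof of Theorem 3.2.* We have $Q(2x)\ge2^{1/\Gamma_f}Q(x)$. So $\gamma(2)<1$, and Lemma 3.3 applies with $N\le3\Gamma_f$. On one machine $A=O$. Lemma 2.5 with $R=2$ then gives $F\le2\,\mathrm{OPT}$, since rounding at most doubles $F^*$ and leaves $E^*$ unchanged. ∎

## 4 Resource augmentation

Now let online machine $i$ be $1+\epsilon_i$ times as fast as its offline counterpart at equal power, with $\epsilon_i\in[0,1]$. Define $\gamma_i$ as in Section 2.

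**Theorem 4.1.** *Theorem 1.1 holds in this model.*

*Proof.* Theorems 2.1 and 5.1 already allow speed-ups, so only the integral upper bound needs an argument. Run the virtual schedulers with $q_i=(1+\epsilon_i/2)Q_i$ and the real machines with $\hat q_i=(1+\epsilon_i)Q_i$. Halving $\epsilon_i$ multiplies $\gamma_i(R)$ by at most $4/3$, and $1-\gamma_i(R)$ by at least $1/2$. Hence $3R$ is admissible for the virtual schedulers.

Admissibility of $R$ also gives $(1+\epsilon_i)Q_i(Rx)\ge(1+\frac1{2R^2})Q_i(x)$ for all $x>0$. If $\epsilon_i\ge\frac1{8R^2}$, then $\hat q_i\ge(1+\frac1{24R^2})q_i$. Otherwise $Q_i(Rx)\ge(1+\frac1{4R^2})Q_i(x)$, and so $Q_i(2x)\ge(1+\frac1{4R^3})Q_i(x)$. In both cases Lemma 3.3 applies with $N=O(R^3)$. ∎

**Theorem 4.2.** *For $0<\epsilon\le1$, a single machine with any convex power function has a $(1+\epsilon)$-speed, $(2\log_2(1/\epsilon)+68)$-competitive algorithm for weighted integral flow time plus energy. This includes weighted flow time on a fixed-speed machine.*

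*Proof.* Split the speed-up as above. Then $\gamma(2)<1$ and $\hat q\ge(1+\epsilon/3)q$. Argue as for Theorem 3.2, with $N\le6/\epsilon$. ∎

**Corollary 4.1.** *Consider one machine with speed-up $1+\epsilon$, where $0<\epsilon\le1/4$. Suppose each job $j$ may be rejected at its release for a penalty $c_j$. There is an $O(1/\sqrt\epsilon)$-competitive algorithm for fractional weighted flow time plus energy plus penalties. For a fixed-speed machine this is optimal up to a constant.*

*Proof.* Model rejection by a second machine with $f(s)=s$ and no speed-up, on which $j$ has volume $c_j$. Running $j$ there costs at least $c_j$, and arbitrarily little more at high speed. This machine has $\gamma(R)=1/R$. The given machine has $\gamma(R)\le1/(1+\epsilon)$, with equality at fixed speed.

So $R=2/\sqrt\epsilon$ is admissible, and at fixed speed $R=1/\sqrt\epsilon$ is not. Apply Theorems 2.1 and 5.1. ∎

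## 5 Lower bounds

**Theorem 5.1.** *Suppose $R\ge2$ is not admissible, and let machines 1 and 2 attain $\gamma_{(1)}(R)$ and $\gamma_{(2)}(R)$. After repricing machine 2, every randomized immediate dispatch algorithm has ratio at least $R/11000$, for both fractional and integral flow time plus energy. No repricing is needed if the two machines have the same power function and speed-up, or if one of them has a monomial power function or a fixed speed.*

*Proof.* Since $\gamma_2>R(1-\gamma_1)$, there are powers $P_1,P_2$ with
$$\eta:=\frac{Q_2(P_2)}{q_2(RP_2)},\qquad\frac{Q_1(P_1)}{q_1(RP_1)}\ge1-\delta,\qquad\text{where }\delta:=\frac\eta R\le\frac12 .$$
Repricing machine 2 makes $P_1=P_2$. For identical machines we can choose them equal directly. We can also do so for a monomial or fixed-speed machine, since there $Q(P)/q(RP)$ does not depend on $P$.

Choose the units of cost and volume so that $P_1=P_2=1$ and $Q_1(1)=Q_2(1)=1$. Then $q_1(1)\ge1$, $q_1(R)\le1+2\delta$ and $q_2(R)=1/\eta$. By concavity, for all $P\ge0$,
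$$q_1(P)\le1+2\delta+\frac{4\delta P}R,\qquad q_2(P)\le\frac{1+P/R}\eta. \tag{5.1}$$

**The instance.** Put
$$n=\lceil16/\eta\rceil\le17/\eta,\qquad\ell=nR,\qquad T=\frac1{8\delta}\le\frac\ell{128},\qquad k=\lceil2R\rceil.$$
There are two kinds of jobs.

- A *flexible* job has volume $1$ and weight $R$ on machine 1. It has volume $\ell$ and weight $1$ on machine 2, and can run nowhere else.
- A *stream* job can run only on machine 1, where it has volume $1/k$ and weight $R/k$.

Time is divided into $B\ge R$ blocks of length $\ell$. For each block, draw $K$ independently and uniformly from $\{1,\dots,n\}$. Release flexible jobs at offsets $0,1,\dots,K-1$ in the block, and let $t_0$ be the release time of the last one. Then release stream jobs at times $t_0+1/k,\ t_0+2/k,\dots$, up to $t_0+T$.

We bound the integral cost of an offline schedule from above and the fractional cost of the algorithm from below. This covers both objectives.

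**The offline cost.** Run both machines at speed $1$ and power $1$ whenever they work. On machine 1, process the first $K-1$ flexible jobs and all stream jobs as they arrive. This ends within the block and costs at most $n(R+1)+\frac32T\le2\ell$. Process the last flexible job on machine 2 during the next period of length $\ell$, at cost at most $3\ell$. Thus $\mathrm{OPT}\le5B\ell$.

**The cost on machine 1.** Call a block a *hit* if the algorithm assigns its last flexible job to machine 1. That job and the stream jobs all have density $R$. For $u\le T$, their volume released by time $t_0+u$ is at least $u+\frac34$.

If at least $\frac14$ of this volume is unfinished throughout $[t_0,t_0+T]$, the flow time in that window is at least $RT/4=R/(32\delta)$. Otherwise, for some $u\le T$, the machine processes volume at least $u+\frac12$ in time $u$. By (5.1), the energy $E$ that it uses satisfies
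$$u+\tfrac12\le u+2\delta T+4\delta E/R,$$
so $E\ge R/(16\delta)$. Either way, a hit costs at least
$$\frac R{32\delta}=\frac{R^2}{32\eta}\ge\frac{R\ell}{544}. \tag{5.2}$$
The windows of different blocks are disjoint, so these costs add.

**The cost on machine 2.** Suppose the algorithm sends $X_2$ jobs to machine 2 in total and uses energy $E$ there. Let $Z$ be the volume unfinished there at time $2B\ell$. By (5.1),
$$X_2\ell\le\frac{2B\ell+E/R}\eta+Z.$$
The volume $Z$ has density $1/\ell$ and has waited at least $B\ell$. Its flow time is therefore at least $BZ\ge R\eta Z$. So the cost on machine 2 is at least
$$E+R\eta Z\ge R\ell\,(\eta X_2-2B). \tag{5.3}$$

**The trade-off.** Fix the algorithm's random bits and everything that precedes some block. Until it assigns the $a$-th flexible job of the block, the algorithm sees the same input for all $K\ge a$. So there is a set $S\subseteq\{1,\dots,n\}$ such that the $a$-th flexible job, if released, goes to machine 1 exactly when $a\in S$.

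The block is a hit with probability $|S|/n$. It sends at least $K-|S|$ jobs to machine 2, and $\mathbb E K\ge n/2$. If $X_1$ is the total number of hits, summing over blocks gives
$$\mathbb EX_2\ge nB/2-n\,\mathbb EX_1 .$$

If $\mathbb EX_1\ge B/4$, then by (5.2) the expected cost is at least $BR\ell/2176$. Otherwise $\eta\,\mathbb EX_2\ge\eta nB/4\ge4B$, and by (5.3) the expected cost is at least $2BR\ell$. Since $\mathrm{OPT}\le5B\ell$ always, the ratio is at least $R/10880$. ∎

This construction uses immediate dispatch and machine-dependent weights, and we do not determine the ratio when either is dropped. We also leave open the ratio for an arbitrary fixed pair of power functions without repricing, and whether the factor $\log R$ in Theorem 3.1 is necessary.
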